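# Multiplicative Concentration and Strong Consistency for Rare Probabilities under Arbitrary Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the discrete distributions for which the Good-Turing estimate of a rare probability, divided by its true value, converges to one almost surely. Ohannessian and Dahleh showed that regularly varying heavy tails suffice, by means of a multiplicative concentration theorem, and asked for necessary conditions. We first remove the tail assumption from their theorem. Our inequality controls a whole range of sample sizes at once, and its constants depend neither on the distribution nor on the frequency $r$. We then prove that a single integral test is necessary and sufficient both for the strong law of a rare probability and for the strong consistency of its Good-Turing estimator. Two sharp thresholds follow. Strong consistency holds whenever the expected rare probability is of larger order than $(\log n)(\log\log\log n)/n$, and no constant multiple of this quantity suffices. Under Zipf's law with index $\alpha$, it holds simultaneously for all frequencies up to $r_n$ if and only if $r_n^{1+\alpha}=o(n^\alpha/\log n)$.

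**Keywords:** missing mass, Good-Turing, maximal inequalities, strong laws, integral test

## 1. Introduction

When a probability is itself close to zero, an estimate of it is informative only if the relative error is small. When data keep arriving, we would also like this error to stay small. We ask which distributions allow this.

Let $X_1,X_2,\dots$ be independent draws from a distribution $p=(p_1,p_2,\dots)$ with all $p_j>0$. A symbol is at *level* $r$ if it has been drawn exactly $r$ times. After $n$ draws, let $K_{n,r}$ be the number of symbols at level $r$, and let the *rare probability* $M_{n,r}$ be their total probability. Thus $M_{n,0}$ is the missing mass. The estimator of $M_{n,r}$ given by Good (1953) is
$$G_{n,r}:=\frac{(r+1)K_{n,r+1}}{n}.$$

Call $p$ *regularly varying* with index $\alpha$ if $\#\{j:p_j\ge x\}\sim x^{-\alpha}\ell(1/x)$ as $x\downarrow0$, with $\ell$ slowly varying (Karlin, 1967). For $\alpha\in(0,1)$, fixed $r$, large $n$ and small $\delta$, the main theorem of Ohannessian and Dahleh (2012, Theorem 6) gives
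$$\mathbb P\left\{\left|\frac{M_{n,r}}{\mathbf E M_{n,r}}-1\right|>\delta\right\}\le A_r\,e^{-B_r\delta^2n^\alpha\ell(n)}.\tag{1}$$
They deduce that $G_{n,r}/M_{n,r}\to1$ almost surely. They close with two problems: to extend (1) beyond regular variation, and to find necessary conditions.

Much of the later work concerns one sample size at a time. Ben-Hamou, Boucheron and Ohannessian (2017) prove distribution-free Bernstein inequalities for the counts and the missing mass. Their variance factor for the upper tail of $M_{n,0}$ counts all symbols seen at least twice. This has the right order under regular variation, and they treat a de Haan class of lighter tails separately. Favaro and Naulet (2023) improve that variance factor at the price of a logarithm in the scale term. Grabchak and Zhang (2017) give sufficient conditions for consistency in relative error at every level, and Chang and Grabchak (2023) characterize asymptotic normality. Ayed et al. (2018) study rates under regular variation. Mossel and Ohannessian (2019) show that no estimator of the missing mass is consistent for all distributions. On the almost sure side, Gnedin, Hansen and Pitman (2007) survey strong laws, and Iksanov and Kotelnikova (2023) prove laws of the iterated logarithm for $K_{n,r}$ under hypotheses of regular variation type. To our knowledge, no necessary and sufficient condition for strong consistency has been given, even for $r=0$.

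Summing a bound such as (1) over $n$ is too wasteful to give such a condition, because neighboring sample sizes are strongly dependent. We therefore attach to each distribution a *clock*, which measures how fast level $r$ is renewed, and we pay once per unit of clock time. A converse argument shows that this accounting is exact. Our main results are the resulting concentration inequality, Theorem 5, and the integral test, Theorem 8.

Section 2 shows by an example that strong consistency is delicate. Section 3 defines the clock and the exponent. Section 4 contains the concentration results, and Section 5 the integral test and its consequences. Section 6 summarizes. Appendix A collects tools, and Appendix B gives the full proofs, section by section.

### Notation

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ is bounded above and below by positive constants. The positive constants $c,C$ may change from line to line. A ratio with denominator zero is read as $+\infty$.

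## 2. Many Rare Symbols Do Not Guarantee Strong Consistency

We use the terminology of Ohannessian and Dahleh (2012).

**Definition 1 (Consistency)** *The estimator $G_{n,r}$ is* consistent *if $G_{n,r}/M_{n,r}\to1$ in probability, and* strongly consistent *if this holds almost surely. The* strong law *holds at level $r$ if $M_{n,r}/\mathbf EM_{n,r}\to1$ almost surely.*

Their example of inconsistency is a geometric distribution, for which the expected number of singletons stays bounded. Strong consistency can fail with far more rare symbols than that.

**Proposition 2** *For every $r\ge0$ and $B>0$ there is a distribution with*
$$\liminf_{n\to\infty}\frac{n\,\mathbf EM_{n,r}}{\log n\,\log\log\log n}\ge B$$
*for which $G_{n,r}$ is consistent, but $G_{n,r}/M_{n,r}$ almost surely does not converge to $1$.*

The example contains blocks of about $e^L$ equally likely symbols. When the last few members of a block leave level $r$, each weighs about $L/n$, and $L$ can be of order $\log n$. An exact criterion must take account of such episodes, which are brief on the scale of $n$.

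## 3. The Clock and the Exponent of a Distribution

Let $\pi_l(x)=e^{-x}x^l/l!$. For $l\ge1$ let $\Phi_l(t)=\sum_j\pi_l(tp_j)$, the Poisson counterpart of $\mathbf EK_{n,l}$. For $t>0$ put
$$m_r(t)=\sum_jp_j\pi_r(tp_j),\qquad v_r(t)=\sum_jp_j^2\pi_r(tp_j),\qquad f_r(t)=\sum_jp_j^{r+1}e^{-tp_j}.$$
Then $m_r=t^rf_r/r!=(r+1)\Phi_{r+1}/t$ and $v_r/m_r=-f_r'/f_r$.

**Definition 3 (Clock and Exponent)** *The* clock *of level $r$ and its speed are*
$$\tau_r(t):=\log\frac{t^{r+1}}{f_r(t)},\qquad a_r(t):=\tau_r'(t)=\frac{r+1}{t}+\frac{v_r(t)}{m_r(t)}.$$
*The* exponent *of level $r$ is*
$$H_r(t):=\frac{m_r(t)}{a_r(t)}=\frac{(r+1)\Phi_{r+1}(t)^2}{(r+1)\Phi_{r+1}(t)+(r+2)\Phi_{r+2}(t)}.\tag{2}$$

The product $m_ra_r$ is the Poisson variance of the Good-Turing error, which appears in the normal limit theorems of Chang and Grabchak (2023). So $1/H_r$ is a relative variance. When $r$ is understood we omit it, and write $\Phi$ for $\Phi_{r+1}$.

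**Lemma 4** *The clock is an increasing concave bijection from $(0,\infty)$ to $\mathbb R$. For $s\le t$ and $d=\tau(t)-\tau(s)$:*

*(i) The ratios $(t/s)^{r+1}$ and $f(s)/f(t)$ lie in $[1,e^d]$. The ratios $m(t)/m(s)$ and $\Phi(t)/\Phi(s)$ lie in $[e^{-d},e^d]$.*

*(ii) $d/a(s)\le t-s\le d/a(t)$.*

*(iii) $H(t)\ge e^{-d}H(s)$.*

*(iv) $H(t)\le\Phi(t)\le t/(r+1)$, $\ H\le1/a$, and $v\le ma$.*

*(v) If $\Phi(t)\ge1$, then $H(t)\ge\Phi(t)/(1+2\log t)$.*

These properties hold for every distribution, and they take the place of regular variation in our proofs. For $s>0$ we write $s_d=\tau^{-1}(\tau(s)+d)$. The *epoch* $W_r(s)$ is the set of integers in $[s_1,s_2]$. By (i), every $n$ belongs to $W_r(s)$ for some $s\in[n/e,n]$.

## 4. Concentration Uniformly in the Sample Size

### 4.1. Arbitrary Distributions

We control both relative errors together, through
$$\Delta_{n,r}:=\max\left\{\left|\frac{M_{n,r}}{\mathbf EM_{n,r}}-1\right|,\ \left|\frac{G_{n,r}}{M_{n,r}}-1\right|\right\}.$$

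**Theorem 5** *There are absolute constants $c,C>0$ such that for every distribution, every $r\ge0$, every $s>0$ and every $\delta\in(0,1)$,*
$$\mathbb P\{\Delta_{n,r}>\delta\text{ for some }n\in W_r(s)\}\le Ce^{-c\delta^2H_r(s)}.\tag{3}$$
*Consequently, for every $n_*\ge1$,*
$$\mathbb P\Big\{\sup_{n\ge n_*}\Delta_{n,r}>\delta\Big\}\le C\int_{n_*/e^2}^\infty e^{-c\delta^2H_r(t)}\,d\tau_r(t).\tag{4}$$

**Proof sketch** Exponential tilting of a rare probability acts like a reduction of the sample size. This was used by Ohannessian and Dahleh (2012), building on McAllester and Ortiz (2003). We reduce it by at most one unit of clock time, over which Lemma 4 controls everything. Symmetrization then gives a maximal inequality under Poisson sampling. To return to fixed sample sizes with no loss in $r$, we condition on the number of arrivals at the start of the epoch. ■

The exponent has the correct order on all late epochs where $H_r$ is large and does not rise abruptly.

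**Proposition 6** *For each $L\ge1$ there are $c_L,C_L>0$ with the following property. For every distribution and every $r$, for all sufficiently large $s$ with $H_r(s)\ge C_L$ and $H_r(s_2)\le LH_r(s)$, and for all $\delta\in(0,c_L]$,*
$$\mathbb P\left\{\left|\frac{G_{n,r}}{M_{n,r}}-1\right|>\delta\text{ for some }n\in W_r(s)\right\}\ge c_Le^{-C_L\delta^2H_r(s)}.$$

The exponent $H_r$ includes the fluctuations of the estimator. For the missing mass alone, at a single $n$, the Bernstein bounds cited above can be smaller than (3), for instance when almost all observed symbols are singletons.

### 4.2. Regularly Varying Distributions

Under regular variation, (3) implies (1). In fact, an exponent of the same order covers all later sample sizes.

**Corollary 7** *Let $p$ be regularly varying with index $\alpha\in(0,1)$, and fix $r$. Then $H_r(t)\asymp t^\alpha\ell(t)$ as $t\to\infty$. There are $c,C>0$, depending only on $\alpha$ and $r$, such that for all large $n_*$ and all $\delta\in(0,1)$,*
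$$\mathbb P\Big\{\sup_{n\ge n_*}\Delta_{n,r}>\delta\Big\}\le Ce^{-c\delta^2n_*^\alpha\ell(n_*)}.$$

Proposition 6 shows that the order of this exponent cannot be improved.

## 5. Strongly Consistent Probability Estimation

### 5.1. A Necessary and Sufficient Condition

**Theorem 8** *For every distribution and every $r\ge0$, the following are equivalent:*

*(a) the strong law holds at level $r$;*

*(b) $G_{n,r}$ is strongly consistent;*

*(c) for every $\varepsilon>0$,*
$$\int_1^\infty e^{-\varepsilon H_r(t)}\,d\tau_r(t)<\infty.\tag{5}$$

*If (c) fails, then each of the events $\{M_{n,r}/\mathbf EM_{n,r}\to1\}$ and $\{G_{n,r}/M_{n,r}\to1\}$ has probability zero.*

**Proof sketch** Sufficiency follows from (4). For necessity, say that level $r$ *freezes* on an interval if none of the symbols that start the interval at level $r$ is drawn during it. Over clock length $\eta$, this has probability at least of order $e^{-C\eta H}$. During a freeze $M_{n,r}$ cannot decrease. If its mean is decreasing, then the estimator typically decreases too, and both ratios are displaced. We show that such intervals carry the divergence of (5), and that infinitely many of them freeze. ■

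The form of (5) recalls the criterion of Prokhorov (1950) for sums of suitably bounded independent variables. Here there is no side condition.

### 5.2. Two Sharp Thresholds

The first threshold uses only the size of the expected rare probability.

**Theorem 9** *Fix $r\ge0$. If*
$$\frac{n\,\mathbf EM_{n,r}}{\log n\,\log\log\log n}\to\infty,$$
*then the strong law holds at level $r$ and $G_{n,r}$ is strongly consistent.*

By Proposition 2, divergence to infinity cannot be replaced by any finite lower bound. For comparison, the hypothesis of (1) makes the numerator of order $n^\alpha\ell(n)$.

The second threshold uses the uniformity of Theorem 5 in $r$.

**Theorem 10** *Let $p_j\propto j^{-1/\alpha}$ with $\alpha\in(0,1)$, and let $r_n$ be a non-decreasing sequence of non-negative integers. Then*
$$\max_{0\le r\le r_n}\left|\frac{G_{n,r}}{M_{n,r}}-1\right|\to0\ \text{ almost surely}\quad\Longleftrightarrow\quad r_n=o\Big((n^\alpha/\log n)^{1/(1+\alpha)}\Big).$$

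### Example

If $\Phi_{r+2}=O(\Phi_{r+1})$, then $H_r\asymp\Phi_{r+1}$ and $a_r\asymp1/t$. The test becomes
$$\int_1^\infty e^{-\varepsilon\Phi_{r+1}(t)}\,\frac{dt}{t}<\infty\quad\text{for every }\varepsilon>0.$$
Take $p_j\propto\exp(-j/\log^\beta(j+2))$ with $\beta>0$, a tail only slightly heavier than geometric. The number of $j$ with $-\log p_j\in[i,i+1)$ is asymptotic to $(\log i)^\beta$. For $l\ge1$ we have $\pi_l(y)\le C_l\min(y,1/y)$, and $\pi_l$ is bounded below on $[1/e,e]$. Summing over $i$ gives $\Phi_l(t)\asymp(\log\log t)^\beta$. So at every level the Good-Turing estimator is consistent for all $\beta>0$, by (3), and it is strongly consistent exactly when $\beta>1$.

## 6. Summary

Multiplicative concentration needs no tail assumption once sample sizes are measured by the clock $\tau_r$. The resulting inequality has absolute constants, and its summability is exactly the condition for the strong law and for strong consistency of the Good-Turing estimator. This answers the two closing questions of Ohannessian and Dahleh (2012) for that estimator and that mode of convergence. When the test fails, we do not rule out other estimators designed for a restricted family of distributions.

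## References

F. Ayed, M. Battiston, F. Camerlenghi, and S. Favaro. On consistent estimation of the missing mass. arXiv:1806.09712, 2018.

A. Ben-Hamou, S. Boucheron, and M. I. Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli*, 23(1):249–287, 2017.

J. Chang and M. Grabchak. Necessary and sufficient conditions for the asymptotic normality of higher order Turing estimators. *Bernoulli*, 29(4):3369–3395, 2023.

S. Favaro and Z. Naulet. Optimal estimation of high-order missing masses, and the rare-type match problem. arXiv:2306.14998, 2023.

E. Giné, D. M. Mason, and A. Yu. Zaitsev. The $L_1$-norm density estimator process. *Annals of Probability*, 31:719–768, 2003.

A. Gnedin, B. Hansen, and J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys*, 4:146–171, 2007.

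I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264, 1953.

M. Grabchak and Z. Zhang. Asymptotic properties of Turing's formula in relative error. *Machine Learning*, 106:1771–1785, 2017.

A. Iksanov and V. Kotelnikova. A law of the iterated logarithm for small counts in Karlin's occupancy scheme. arXiv:2310.06087, 2023.

S. Karlin. Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics*, 17(4):373–401, 1967.

S. Kochen and C. Stone. A note on the Borel-Cantelli lemma. *Illinois Journal of Mathematics*, 8:248–251, 1964.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

M. B. Marcus and J. Zinn. The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d. case. *Annals of Probability*, 12:335–360, 1984.

D. McAllester and L. Ortiz. Concentration inequalities for the missing mass and for histogram rule error. *Journal of Machine Learning Research*, 4:895–911, 2003.

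E. Mossel and M. I. Ohannessian. On the impossibility of learning the missing mass. *Entropy*, 21(1):28, 2019.

M. I. Ohannessian and M. A. Dahleh. Rare probability estimation under regularly varying heavy tails. In *COLT*, JMLR Workshop and Conference Proceedings 23, pages 21.1–21.24, 2012.

Yu. V. Prokhorov. On the strong law of large numbers. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 14:523–536, 1950.

## Appendix A. Preliminaries

### A.1. Standard Inequalities

We use the following facts. Below, $\epsilon_j$ are independent uniform signs. For the first two facts see Ledoux and Talagrand (1991).

- *Symmetrization.* For finitely many independent bounded processes $Y_j$ and convex increasing $F$, we have $\mathbf EF(\sup|\sum_j(Y_j-\mathbf EY_j)|)\le\mathbf EF(2\sup|\sum_j\epsilon_jY_j|)$.
- *Lévy.* For partial sums $T_1,\dots,T_k$ of independent symmetric variables, $\mathbb P\{\max_i|T_i|>y\}\le2\,\mathbb P\{|T_k|>y\}$.
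- *Chernoff.* If $Y$ is Poisson or binomial with mean $\mu$, then $\mathbb P\{Y\le\mu/2\}\le e^{-\mu/8}$, and $\mathbb P\{|Y-\mu|>y\}\le2e^{-y^2/(3\mu)}$ for $0<y\le\mu$.
- *Paley-Zygmund.* For $Y\ge0$, we have $\mathbb P\{Y\ge\mathbf EY/2\}\ge(\mathbf EY)^2/(4\mathbf EY^2)$.
- *Kochen and Stone (1964).* If $\sum_i\mathbb P(A_i)=\infty$, then
$$\mathbb P\{A_i\text{ infinitely often}\}\ge\limsup_{k\to\infty}\frac{(\sum_{i\le k}\mathbb P(A_i))^2}{\sum_{i,i'\le k}\mathbb P(A_i\cap A_{i'})}.$$

### A.2. Poisson Sampling

As in Karlin (1967), let the draws arrive at the jumps of an independent unit-rate Poisson process $N(t)$. The counts $N_j(t)$ of the individual symbols are then independent Poisson processes with rates $p_j$. For the level $r$ under consideration, put $M(t)=M_{N(t),r}$ and $K(t)=K_{N(t),r+1}$. Their means are $m(t)$ and $\Phi(t)$.

The next proof uses the symmetrization and ordering device for weighted empirical processes; see Marcus and Zinn (1984).

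**Lemma 11** *Let $l\ge0$ and $0<u<u'$, and let $w_j\ge0$ satisfy $\sum_jw_j\pi_l(up_j)<\infty$. Put $Z(t)=\sum_jw_j(\mathbf 1\{N_j(t)=l\}-\pi_l(tp_j))$. For $\theta>0$,*
$$\mathbf E\exp\Big(\frac\theta4\sup_{[u,u']}|Z|\Big)\le4\exp\Big((u'/u)^l\sum_j\pi_l(up_j)(\cosh\theta w_j-1)\Big).$$

**Proof** Let $J$ be the set of symbols that are at level $l$ at some time in $[u,u']$. For $l\ge1$, the $l$-th arrival time of $j$ has density $(l/t)\pi_l(tp_j)$. Also $\pi_l(tp_j)\le(t/u)^l\pi_l(up_j)$ for $t\ge u$. Hence, for every $l\ge0$,
$$q_j:=\mathbb P\{j\in J\}=\pi_l(up_j)+\int_u^{u'}\frac lt\,\pi_l(tp_j)\,dt\le(u'/u)^l\pi_l(up_j).$$
In particular, the series for $Z$ almost surely converges throughout $[u,u']$. By Fatou's lemma we may assume that only finitely many $w_j$ are nonzero.

Symmetrize, and condition on the counts. The symmetrized process is
$$\sum_{j\in J}\epsilon_jw_j\mathbf 1\{N_j(t)\ge l\}-\sum_{j\in J}\epsilon_jw_j\mathbf 1\{N_j(t)\ge l+1\}.$$
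As $t$ varies, each term runs through partial sums of $(\epsilon_jw_j)_{j\in J}$ in some fixed order. Let $Y_1,Y_2$ be the two maximal absolute partial sums. Lévy's inequality gives
$$\mathbf E_\epsilon e^{\theta(Y_1+Y_2)/2}\le\tfrac12\mathbf E_\epsilon(e^{\theta Y_1}+e^{\theta Y_2})\le4\prod_{j\in J}\cosh\theta w_j.$$
The last expression has expectation $4\prod_j(1+q_j(\cosh\theta w_j-1))$, which gives the claim. ■

Let $\mathbb P_n$ and $\mathbf E_n$ denote conditioning on $N(n)=n$. This does not change the law of $X_1,X_2,\dots$. The following comparison is standard in empirical process theory; see Giné, Mason and Zaitsev (2003).

**Lemma 12** *If $\sum_{j\in A}p_j\le1/2$, and $Y\ge0$ depends only on the processes $(N_j)_{j\in A}$, then $\mathbf E_nY\le4\,\mathbf EY$.*

**Proof** Since $\max_k\pi_k(y)\le y^{-1/2}$, the conditional probability of $N(n)=n$ given these processes is at most $(n/2)^{-1/2}$. By Stirling's formula its unconditional probability is at least $1/(e\sqrt n)$. Finally, $e\sqrt2<4$. ■

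**Lemma 13** *Fix $p$ and $r$. As $t\to\infty$, uniformly over integers $n$ with $|n-t|\le t^{2/3}$,*
$$\mathbf EM_{n,r}=(1+o(1))\,m(t)+o(1/t).$$

**Proof** Symbols with $p_j>t^{-3/4}$ contribute $O(t^r\exp(-t^{1/4}/2))$ to both means. For the others, $|n-t|p_j$ and $np_j^2$ tend to zero uniformly. Therefore $\binom nrp_j^r(1-p_j)^{n-r}\sim\pi_r(tp_j)$ uniformly over these symbols. ■

## Appendix B. Proofs

### B.1. Proofs of Section 2

This proof uses Lemma 4 and Theorems 5 and 8, whose proofs do not depend on it.

**Proof [Proposition 2]** We specify summable weights. Dividing them by their total $w$ replaces $\Phi_l(t)$, $H(t)$ and $\tau(t)$ by $\Phi_l(t/w)$, $H(t/w)$ and $\tau(t/w)+\text{const}$. This affects neither the asserted lower limit nor (5), so we work with the unnormalized weights.

As a background, take $\lceil Ai\log\log i\rceil$ symbols of weight $e^{-i}$ for each $i\ge3$. For large $t$, the term $i=\lceil\log t\rceil$ alone gives
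$$\Phi(t)\ge c_rA\log t\,\log\log\log t.$$
Since $\pi_{r+1}(y)\le C_r\min(y,1/y)$, the whole background contributes $O(\log t\,\log\log\log t)$ to $\Phi(t)$.

For $k\ge2$ put $t_k=\exp(4^k)$ and $L_k=4^{k-1}$. Add a block of $\lceil(\log k)/\pi_r(L_k)\rceil$ symbols of weight $L_k/t_k$. It has $t_k^{1/4+o(1)}$ members and total weight $t_k^{-3/4+o(1)}$.

At time $t_k$, block $k$ contributes $O(L_k\log k)$ to $\Phi_{r+1}$, and at least $c_rL_k^2\log k$ to $\Phi_{r+2}$. Since $t_{k+1}=t_k^4$, the other blocks contribute $o(1)$ to $\Phi_{r+1}(t_k)$: use $\pi_{r+1}(y)\le y$ for the later ones and $\pi_{r+1}(y)\le C_r/y$ for the earlier ones. The background contributes $O(L_k\log k)$. By (2),
$$H(t_k)\le\Phi_{r+1}(t_k)^2/\Phi_{r+2}(t_k)\le C\log k.$$
By Lemma 4(i) and (iii), the intervals of clock length one ending at the $t_k$ are disjoint, and $H\le eC\log k$ on the $k$-th. Thus (5) diverges for $\varepsilon=1/(eC)$, and Theorem 8 gives almost sure non-convergence.

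For large $A$, Lemma 13 gives the required lower limit. Lemma 4(v) gives $H(t)\to\infty$, so (3) gives consistency. ■

### B.2. Proofs of Section 3

**Proof [Lemma 4]** The function $f$ is decreasing and log-convex, with $0<f(0+)\le1$. Hence $a=(r+1)/t-f'/f$ is positive and decreasing, and $\tau$ has range $\mathbb R$. This proves the first assertion and (ii).

The numbers $(t/s)^{r+1}$ and $f(s)/f(t)$ are at least one and have product $e^d$. Since $m=t^rf/r!$ and $\Phi=t^{r+1}f/(r+1)!$, we obtain (i). Part (iii) follows from (i) and the monotonicity of $a$. Part (iv) follows from $a\ge(r+1)/t$, $a\ge v/m$ and $m\le1$.

For (v), put $x(t)=-tf'(t)/f(t)$. Since $x(t)/t$ is non-increasing,
$$f(t/2)\ge e^{x(t)/2}f(t),\qquad\text{and by definition}\qquad H=\frac{(r+1)\Phi}{r+1+x}.\tag{6}$$
If $\Phi(t)\ge1$, then $f(t)\ge t^{-r-1}$. As $f\le1$, this gives $x(t)\le2(r+1)\log t$, and (v) follows. ■

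### B.3. Proofs of Section 4

**Proof [Theorem 5]** All constants in this proof are absolute. Put $h=H(s)$. It suffices to show, for all $\eta>0$ below a small absolute constant, that $\Delta_{n,r}\le C\eta$ throughout $W_r(s)$ outside an event of probability $Ce^{-c\eta^2h}$.

We may assume that $\eta^2h\ge16$, since otherwise this is trivial, and that $W_r(s)$ has a least element $n_0$. Lemma 4 gives
$$r+1\le s/h\le n_0/16,\qquad n_0-s\ge1/a(s)\ge h,\qquad m(s)\ge h/s.\tag{7}$$

*Step 1: Poisson sampling.* Put $b=(r+1)/s$, so that $b\Phi(s)=m(s)$ and $b\le1$. For a set $A$ of symbols, let $Z_A$ be the process of Lemma 11 with $l=r$ and $w_j=p_j\mathbf 1_A(j)$. Let $Z_A'$ be the process with $l=r+1$ and $w_j=b\mathbf 1_A(j)$.

Take $\theta=\lambda/a(s)$ with $0<\lambda\le1$. Then $\theta b\le1$ and $\theta\le s_1-s$. The latter gives
$$\pi_r(tp_j)e^{\theta p_j}\le(t/s)^r\pi_r(sp_j)\qquad(t\ge s_1).\tag{8}$$
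We have $\cosh y-1\le y^2e^y$ for $y\ge0$, and $\cosh y-1\le y^2$ on $[0,1]$. So on $[s_1,s_3]$ the exponents in Lemma 11 are at most
$$(s_3/s)^r\theta^2v(s)\quad\text{and}\quad(s_3/s)^{r+1}\theta^2b^2\Phi(s),$$
respectively. Both are at most $e^3\lambda^2h$. Markov's inequality with $\lambda=\eta/(8e^3)$ gives, for $Z=Z_A$ and for $Z=Z_A'$,
$$\mathbb P\Big\{\sup_{[s_1,s_3]}|Z|>\eta m(s)\Big\}\le4e^{-\lambda\eta h/4+e^3\lambda^2h}=4e^{-\eta^2h/(64e^3)}.\tag{9}$$

*Step 2: Conditioning.* If all $p_j\le1/2$, split the symbols into three sets of mass at most $1/2$: the first symbol at which the cumulative mass exceeds $1/2$, those before it, and those after it. By Lemma 12, (9) holds for each set under $\mathbb P_{n_0}$, with an extra factor $4$.

If some symbol has probability $p_*>1/2$, the other symbols form a single such set. Put $\xi=e^{-n_0/16}$. By (7) and Chernoff's bound, the exceptional symbol occurs at most $r+1$ times in $n_0$ draws with probability at most $\xi$. Likewise $\pi_r(tp_*)$ and $\pi_{r+1}(tp_*)$ are at most $\xi$ for $t\ge n_0$. Moreover, (7) gives
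$$\xi\le e^{-h/16}\qquad\text{and}\qquad\xi\le16/n_0\le\eta m(s).$$

In either case, outside an event of $\mathbb P_{n_0}$-probability $Ce^{-c\eta^2h}$,
$$|M(t)-m(t)|\le4\eta m(s),\qquad|K(t)-\Phi(t)|\le4\eta\Phi(s)\qquad(n_0\le t\le s_3).\tag{10}$$

*Step 3: From time to sample size.* Work under $\mathbb P_{n_0}$. Let $S_{n_0}=n_0$, and for $n>n_0$ let $S_n$ be the $n$-th arrival time. Then $S_n-n$ is a random walk with steps $E-1$, where $E$ is standard exponential. For $\eta\le1/2$ we have $\mathbf Ee^{\pm\eta(E-1)}\le e^{\eta^2}$. Hence $\exp(\pm\eta(S_n-n)-\eta^2(n-n_0))$ are non-negative supermartingales. Their maximal inequality and (7) show that
$$|S_n-n|\le\eta(n-s)\qquad\text{for all }n\ge n_0,\tag{11}$$
except with probability $2e^{-\eta^2(n_0-s)}\le2e^{-\eta^2h}$.

The function $y\mapsto\tau(s+y)-\tau(s)$ is increasing, concave, and zero at zero. So for $n\in W_r(s)$, (11) implies
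$$|\tau(S_n)-\tau(n)|\le\eta(\tau(n)-\tau(s))\le2\eta.$$
In particular $S_n\in[n_0,s_3]$. Now $M_{n,r}=M(S_n)$ and $G_{n,r}/m(n)=K(S_n)/\Phi(n)$. By (10) and Lemma 4(i), both $M_{n,r}/m(n)$ and $G_{n,r}/m(n)$ are within $C\eta$ of $1$ throughout $W_r(s)$. This conclusion concerns only $X_1,X_2,\dots$, whose law is the same under $\mathbb P$ and $\mathbb P_{n_0}$.

*Step 4: The mean.* Let $n\in W_r(s)$. We have $\mathbf E|Z_A(n)|\le\sqrt{v(n)}$. Lemma 12 and the decomposition of Step 2 therefore give
$$|\mathbf EM_{n,r}-m(n)|\le\mathbf E_n|M(n)-m(n)|\le12\sqrt{v(n)}+2\xi.$$
By Lemma 4, $\sqrt{v(n)}\le m(n)/\sqrt{H(n)}\le e\,m(n)/\sqrt h\le\eta m(n)$, and $\xi\le e^2\eta m(n)$. So $\mathbf EM_{n,r}/m(n)$ is also within $C\eta$ of $1$. This proves (3).

For (4), fix $u\in[0,1)$. The epochs $W_r(s)$ with $\tau(s)=\tau(n_*)-2+u+k$, for $k=0,1,\dots$, cover all $n\ge n_*$. Sum (3) over $k$ and integrate over $u$. By Lemma 4(i), all these $s$ are at least $n_*/e^2$. ■

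**Proof [Proposition 6]** Constants here depend only on $L$. Put $t=s_{3/2}$, $h=H(s)$ and $b=(r+1)/t$. Lemma 4 and the hypothesis give $H(t)\asymp h$ and $m(t)\asymp m(s)$, and hence $a(t)\asymp a(s)$.

The variable $D=M(t)-bK(t)$ is a sum of independent centered terms, one for each symbol. For $\theta=\lambda/a(s)$ with $0<\lambda\le1$, we have $\mathbf Ee^{\theta D}=\prod_j(1+y_j)$, where
$$y_j=\pi_r(tp_j)(e^{\theta p_j}-1-\theta p_j)+\pi_{r+1}(tp_j)(e^{-\theta b}-1+\theta b).$$
By (8) and $\theta b\le1$, we have $0\le y_j\le e^2+1$ and
$$\tfrac13\theta^2m(t)a(t)\le\sum_jy_j\le\theta^2\big(e^2v(s)+bm(t)\big).$$
Thus $c_1\lambda^2h\le\log\mathbf Ee^{\theta D}\le C_1\lambda^2h$, where we may take $c_1\le1$. If $\lambda\le1/2$ and $c_1\lambda^2h\ge2$, the Paley-Zygmund inequality for $e^{\theta D}$ gives
$$\mathbb P\{D\ge c_1\lambda m(s)/2\}\ge q:=\tfrac14e^{-4C_1\lambda^2h}.$$

We discard two events. First, (8) gives $\mathbf Ee^{M(t)/a(s)}\le\exp(e^2h)$, so $\mathbb P\{M(t)>9m(s)\}\le e^{-h}$. This is at most $q/4$ if $\lambda$ is small and $h$ is large. Second, with $\kappa=c_1/100$,
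$$\mathbb P\{|N(t)-t|>\kappa\lambda/a(s)\}\le2\exp\Big(-\frac{\kappa^2\lambda^2h}{3t\,a(s)m(s)}\Big).$$
Here $t\,a(s)m(s)\le e^2(r+1)(m_r(s)+m_{r+1}(s))$, which tends to zero by dominated convergence. So this probability is also at most $q/4$ for large $s$, uniformly over $\lambda^2h\ge2/c_1$.

An event of probability at least $q/2$ remains. On it, $n=N(t)$ satisfies $n\ge s$ and $|\tau(n)-\tau(t)|\le\kappa\lambda$, so $n\in W_r(s)$. Furthermore,
$$\frac{G_{n,r}}{M_{n,r}}=\frac tn\Big(1-\frac D{M(t)}\Big)\le(1+2\kappa\lambda)\Big(1-\frac{c_1\lambda}{18}\Big)<1-\frac{c_1\lambda}{30}.$$
Take $\lambda=\max\{30\delta/c_1,\sqrt{2/(c_1h)}\}$. This is small enough when $\delta\le c_L$ and $h\ge C_L$. ■

**Proof [Corollary 7]** Regular variation gives $\Phi_l(t)\sim\alpha\Gamma(l-\alpha)t^\alpha\ell(t)/l!$ for each $l\ge1$ (Gnedin, Hansen and Pitman, 2007). Hence $ta(t)\to2r+2-\alpha$ and $H(t)\asymp t^\alpha\ell(t)$. Put $t_0=n_*/e^2$. Potter's bounds for slowly varying functions give $H(yt_0)\ge c\,y^{\alpha/2}n_*^\alpha\ell(n_*)$ for $y\ge1$ and large $n_*$.

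With $z=c'\delta^2n_*^\alpha\ell(n_*)$ for a small $c'>0$, the right side of (4) is thus at most $C\int_1^\infty\exp(-zy^{\alpha/2})\,dy/y$. For $z\ge1$ this is at most $Ce^{-z}$. For $z<1$ the claim is trivial. ■

### B.4. Proofs of Section 5

The following lemma gives both converse results. It allows the level to vary, as Theorem 10 requires.

**Lemma 14 (Freezing)** *For $i\ge1$, let $l_i$ be a level and $(u_i,u_i']$ an interval with $u_i>0$. Suppose that intervals with the same level are disjoint. Evaluate all quantities with index $i$ at level $r=l_i$. Put $\lambda_i=4m(u_i)(u_i'-u_i)$, and assume that $\sum_ie^{-\lambda_i}=\infty$.*

*(i) With positive probability, $M(u_i')\ge M(u_i)$ for infinitely many $i$.*

*(ii) Suppose also that, for some $\gamma\in(0,1]$ and $\eta\in(0,\gamma/64]$,*
$$\tau(u_i')-\tau(u_i)=\eta,\qquad f(u_i')\le e^{-\gamma\eta}f(u_i),\qquad\Phi(u_i)\to\infty.$$
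*Then the ratios $G_{n,l_i}/M_{n,l_i}$ at $n=N(u_i)$ and at $n=N(u_i')$ cannot both converge to $1$ almost surely.*

**Proof** Let $B_i$ be the set of symbols at level $l_i$ at time $u_i$, and put $\mu_i=M(u_i)(u_i'-u_i)$. Let $U_i$ be independent uniform variables on $[0,1]$, independent of the sampling. Define
$$F_i=\{\mu_i\le\lambda_i\}\cap\{U_i\le e^{\mu_i-\lambda_i}\}\cap\{\text{no symbol of }B_i\text{ is drawn in }(u_i,u_i']\}.$$
Given the history up to $u_i$, this event has probability $e^{-\lambda_i}\mathbf 1\{\mu_i\le\lambda_i\}$. On $F_i$ we have $M(u_i')\ge M(u_i)$.

We claim that
$$\mathbb P(F_i\cap F_k)\le e^{-\lambda_i-\lambda_k}\qquad(i\ne k).\tag{12}$$
Assume $u_i\le u_k$, and condition on $U_i$ and the history up to $u_k$. If $u_i'\le u_k$, then $F_i$ is determined and (12) follows. Otherwise the intervals overlap, so $l_i\ne l_k$. Then $F_i$ is still possible only if all symbols of $B_i$ remain at level $l_i$ at time $u_k$. In that case $B_i\cap B_k=\emptyset$, so $F_i$ and $F_k$ are conditionally independent. This again gives (12).

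Let $D_i$ be any event of probability at least $1/2$ that is determined by the history up to $u_i$ and the later arrivals of symbols outside $B_i$. Given that history, $D_i$ and $F_i$ are independent. Markov's inequality gives $\mathbb P\{\mu_i\le\lambda_i\}\ge3/4$. Therefore
$$\tfrac14e^{-\lambda_i}\le\mathbb P(F_i\cap D_i)\le e^{-\lambda_i}.$$
By (12) and the Kochen-Stone lemma, $F_i\cap D_i$ occurs infinitely often with probability at least $1/16$. Taking $D_i$ to be the sure event proves (i).

For (ii), drop the index $i$. Let $X$ count the symbols at level $r+1$ at time $u$ that are drawn in $(u,u']$. Let $Y$ count the symbols below level $r$ at time $u$ that are at level $r+1$ at time $u'$. On $F$ we have $K(u')=K(u)-X+Y$.

The variable $X$ is a sum of independent indicators, with
$$\mathbf EX=\Phi(u)\big(1-f(u')/f(u)\big)\ge\gamma\eta\Phi(u)/2.$$
Given $N_j(u')=r+1$, the number of arrivals of $j$ in $(u,u']$ is binomial with mean $(r+1)(1-u/u')\le\eta$. It is at least two with probability at most $\eta^2/2$. Hence $\mathbf EY\le\eta^2\Phi(u')/2\le\eta^2\Phi(u)$.

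By the inequalities of Markov and Chebyshev, for all large $i$ the event
$$D=\{K(u)\le8\Phi(u),\quad X\ge\gamma\eta\Phi(u)/4,\quad Y\le8\eta^2\Phi(u)\}$$
has probability at least $1/2$, and it is of the permitted kind. On $F\cap D$ we have $X-Y\ge\gamma\eta\Phi(u)/8$, and so
$$K(u')\le(1-\gamma\eta/64)K(u),\qquad M(u')\ge M(u),\qquad N(u')\ge N(u).$$
Whenever the first Good-Turing ratio is finite, the second is then at most $1-\gamma\eta/64$ times the first. With positive probability this happens infinitely often, which proves (ii). ■

For an interval of clock length $\eta\le1/2$, Lemma 4(i) and (ii) give
$$\lambda_i\le8\eta H(u_i').\tag{13}$$

**Proof [Theorem 8]** If (c) holds, the right side of (4) tends to zero for every $\delta$. This gives (a) and (b). Both convergence events are invariant under finite permutations of the draws, so by the Hewitt-Savage law each has probability zero or one. It remains to derive (c) from either (a) or (b).

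*Step 1: (a) implies that $M(t)/m(t)\to1$ almost surely.* Write $e_n=\mathbf EM_{n,r}$. We first show that $\liminf ne_n>0$.

Suppose that $n$ is large, $ne_n\le1$, and $n\le n'\le2n$. With probability at least $1/2$ we have $M_{n,r}\le2/n$. Given this, with probability at least $(1-2/n)^n\ge1/10$ none of the symbols then at level $r$ is drawn in the next $n$ steps. So $\mathbb P\{M_{n',r}\ge M_{n,r}\}\ge1/20$. By (a), for large $n$ this event meets the event that $M_{n,r}/e_n$ and $M_{n',r}/e_{n'}$ both lie in $[7/8,9/8]$. Hence $e_{n'}\ge\frac34e_n$, and in particular $2ne_{2n}\ge ne_n$.

If instead $n$ is large and $ne_n>1$, Lemma 13 gives $(n+1)e_{n+1}\ge1/2$.

Starting from a large $n_1$, move from $n$ to $2n$ in the first case and to $n+1$ in the second. At every visited index, $ne_n\ge\min(n_1e_{n_1},1/2)>0$. At skipped indices the same bound holds with a factor $3/4$. This proves $\liminf ne_n>0$.

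Almost surely, $|N(t)-t|\le t^{2/3}$ for all large $t$. Lemma 13 now gives $e_{N(t)}/m(t)\to1$, and the claim follows from (a).

*Step 2: (b) implies that $\Phi(t)\to\infty$.* Every symbol enters and leaves level $r+1$, so $K_{n,r+1}$ changes infinitely often. Under (b), both $K_{n,r+1}$ and $M_{n,r}$ are eventually positive. When the count rises from $k$ to $k+1$, $M_{n,r}$ decreases, so $G_{n,r}/M_{n,r}$ is multiplied by at least $(1+1/k)n/(n+1)$. When the count falls from $k$ to $k-1$, $M_{n,r}$ is unchanged, so the ratio is multiplied by at most $1-1/k$. Convergence of the ratio to $1$ therefore forces $K_{n,r+1}\to\infty$ almost surely. Fatou's lemma gives $\Phi(t)=\mathbf EK(t)\to\infty$.

*Step 3: Intervals on which the mean falls.* Put $\gamma=1/(4r+3)$, and fix $\eta\in(0,\gamma/64]$. For $i\ge0$ define $u_i$ by $\tau(u_i)=\tau(1)+i\eta$. Call $i$ *draining* if $m(u_{i+1})\le e^{-\gamma\eta}m(u_i)$. Under either (a) or (b),
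$$\sum_{i\text{ draining}}e^{-8\eta H(u_{i+1})}<\infty.\tag{14}$$
Otherwise, by (13), Lemma 14 applies to the draining intervals $(u_i,u_{i+1}]$. Under (a), part (i) contradicts Step 1. Under (b), the hypotheses of part (ii) hold by Step 2 and because $f(u_{i+1})/f(u_i)\le m(u_{i+1})/m(u_i)$. Its conclusion contradicts (b).

*Step 4: The remaining intervals.* Suppose that $i$ is not draining, and put $\rho=\log(u_{i+1}/u_i)$. By the definition of the clock,
$$-\gamma\eta<\log\frac{m(u_{i+1})}{m(u_i)}=(2r+1)\rho-\eta.$$
Thus $\rho>2\gamma\eta$, and so $\Phi(u_{i+1})\ge e^{\gamma\eta}\Phi(u_i)$. By Lemma 4(ii),
$$H(u_{i+1})\ge\frac{m(u_{i+1})(u_{i+1}-u_i)}{\eta}\ge\frac{1-e^{-\rho}}{\eta}\,\Phi(u_{i+1})\ge\gamma\,\Phi(u_{i+1}).$$
Recall that $\Phi\ge H$. It follows that, if none of $k,\dots,k+l-1$ is draining, then
$$H(u_{k+l})\ge\gamma e^{\gamma\eta l}H(u_k).$$
This is also true for $l=0$.

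Let $\mathcal K$ consist of $0$ and of all $k$ such that $k-1$ is draining. Every index has the form $k+l$ above, with $k\in\mathcal K$. By (14), $h_0:=\inf_{k\in\mathcal K}H(u_k)$ is positive, and
$$\sum_{i\ge0}e^{-(8\eta/\gamma)H(u_i)}\le\sum_{k\in\mathcal K}e^{-8\eta H(u_k)}\sum_{l\ge0}e^{-8\gamma\eta^2h_0l}<\infty.$$
By Lemma 4(iii), $H\ge H(u_i)/2$ on $[u_i,u_{i+1}]$. So (5) holds with $\varepsilon=16\eta/\gamma$. Since $\eta$ can be arbitrarily small, (c) follows. ■

**Proof [Theorem 9]** Constants may depend on $r$. By Lemma 13, $\Phi(t)/(\log t\,\log\log\log t)\to\infty$. Let $I_\sigma=[e^\sigma,e^{2\sigma}]$, with $\sigma$ large enough that $\Phi\ge\sigma$ on $I_\sigma$. We claim that, for large $\sigma$ and every $h\ge1$,
$$E:=\{t\in I_\sigma:H(t)\le h\}\quad\text{satisfies}\quad\int_Ed\tau\le Ch^2.\tag{15}$$

We have $\tau=2(r+1)\log t-\log\Phi-\log((r+1)!)$, and $1\le\Phi(t)\le t$ on $I_\sigma$. So $I_\sigma$ has clock length at most $(2r+3)\sigma$. This proves (15) when $h^2\ge\sigma/4$.

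Otherwise put $L=\sigma/(2h)$, so that $L>\sqrt\sigma>h$. For $t\in E$, Lemma 4(v) and (6) give
$$\sigma\le\Phi(t)\le5h\sigma,\qquad x(t)\ge\sigma/h-(r+1)\ge L.$$
Fix $t\in E$. Since $x(u)/u$ is non-increasing, $x\ge L/2\ge3(r+1)$ on $[t/2,t]$. On that interval,
$$\frac{d\log\Phi}{d\tau}=\frac{r+1-x}{r+1+x}\le-\frac12.$$
Hence $E\cap[t/2,t]$ has clock measure at most $2\log(5h)$. On the other hand, if $u\in E$ and $u<t/2$, then (6) gives
$$(t/u)^{r+1}=\frac{\Phi(t)}{\Phi(u)}\cdot\frac{f(u)}{f(t)}\ge\frac{e^{L/2}}{5h}\ge e^{L/4}.$$
Cover the compact set $E$ by intervals $[t/2,t]$ with $t\in E$, working down from its maximum. By the last display, at most $1+4(r+1)\sigma/L\le Ch$ intervals are needed. This proves (15).

Now take $\sigma=2^i$, and let $h_i$ be the minimum of $H$ on $I_\sigma$. Lemma 4(v) and the hypothesis give $h_i/\log i\to\infty$. By (15), for every $\varepsilon>0$ and large $i$,
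$$\int_{I_\sigma}e^{-\varepsilon H}d\tau\le C\sum_{k\ge\lfloor h_i\rfloor}(k+1)^2e^{-\varepsilon k}\le C_\varepsilon e^{-\varepsilon h_i/2}.$$
This is summable in $i$, so Theorem 8 applies. ■

**Proof [Theorem 10]** Write $p_j=zj^{-1/\alpha}$. For $l\ge1$, the function $y\mapsto\pi_l(tzy^{-1/\alpha})$ is unimodal and bounded by $1$. Comparing its sum with its integral gives, uniformly in $l$ and $t$,
$$\Phi_l(t)=\alpha(zt)^\alpha\,\frac{\Gamma(l-\alpha)}{l!}+O(1).$$
Put $Q_r(t)=t^\alpha/(r+1)^{1+\alpha}$. Whenever $Q_r(t)$ exceeds a suitable constant, it follows that
$$\Phi_{r+1}(t)\asymp\Phi_{r+2}(t)\asymp H_r(t)\asymp Q_r(t),\qquad-f_r'(t)/f_r(t)\ge\gamma a_r(t).\tag{16}$$
Here $\gamma\in(0,1]$ and all the constants depend only on $\alpha$.

Suppose that $r_n$ satisfies the stated condition. Then $Q_{r_n}(n)/\log n\to\infty$. Fix $\delta\in(0,1)$. By (3), applied with $s\in[n/e,n]$, and by (16), we have $\mathbb P\{\Delta_{n,r}>\delta\}\le n^{-3}$ for all large $n$ and all $r\le r_n$. Since $r_n<n$ eventually, the Borel-Cantelli lemma proves uniform convergence.

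Suppose now that the condition fails. Then there are $\kappa>0$ and large integers $n_k$, with $n_{k+1}\ge3n_k$, such that
$$r_{n_k}\ge R_k:=\big\lfloor\kappa(n_k^\alpha/\log n_k)^{1/(1+\alpha)}\big\rfloor.$$
Fix $\eta\in(0,\gamma/64]$. For each $k$ and each integer $r\in[R_k/2,R_k]$, take the interval $(u,u']$ with $u=2n_k$ and $\tau_r(u')-\tau_r(u)=\eta$. Lemma 4(i) gives $u'\le4n_k$, so intervals with the same level are disjoint.

On these intervals $Q_r\asymp\log n_k$, with constants depending only on $\alpha$ and $\kappa$. By (16), $\Phi_{r+1}(u)\to\infty$ and $f_r(u')\le e^{-\gamma\eta}f_r(u)$. By (13),
$$\sum_ie^{-\lambda_i}\ge\sum_k\tfrac12R_k\,n_k^{-C\eta},$$
which is infinite for small $\eta$. Thus Lemma 14(ii) applies.

Almost surely $N(2n_k)\ge n_k$ for large $k$, and then every level in the $k$-th group satisfies $r\le r_{N(u)}\le r_{N(u')}$. Almost sure uniform convergence over $r\le r_n$ would make both ratios in Lemma 14(ii) converge to $1$ almost surely, a contradiction. ■
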